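\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,lmodern,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\row}{\mathrm{row}}
\newcommand{\sel}{\mathcal E}
\newcommand{\nl}{o_p(\ell^{-1/2})}

\title{A Short Proof of the Validity of Selective Inference\\
in Survey-Weighted Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jasiak and Tuvaandorj proved that selective confidence intervals for
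survey-weighted generalized linear models have asymptotically correct
conditional coverage as the number of covariates grows. We give a short proof of
their theorem. The pivot depends on three scalars, and on the selection event
their joint distribution function is the probability of a single rectangle. A
Lindeberg argument and the continuous mapping theorem in $\mathbb R^3$ then give
the result, with no coupling and no perturbation analysis of the truncation
limits. The proof does not need the original lower bound on the polyhedral
slopes, and it allows more covariates than observations.
\begin{description}
\item[Keywords:] Growing dimension, Lasso, Lindeberg method, Selective
inference, Survey data, Truncated Gaussian pivot
\end{description}
\end{abstract}

\section{Introduction}

When the Lasso chooses the regressors, confidence intervals for the chosen model
must allow for that choice. Selective inference (SI) does so by conditioning on
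it. \citet{Lee} obtained exact intervals for the Gaussian linear model, and
\citet{TT18} proposed a version for generalized linear models (GLMs).
\citet{JT}, henceforth JT, cover survey weights, misspecified selected models
and smooth functionals such as average marginal effects. Their main theorem,
Proposition~3.2, gives asymptotically exact coverage conditional on the selected
model and signs, with a growing number $p$ of candidate regressors.

JT's proof begins with a covering-net bound for the full Hessian and a rate for
a restricted penalized estimator. It then linearizes three statistics and
couples them to a Gaussian vector by Yurinskii's theorem. Finally, it compares
the sample and Gaussian truncation limits constraint by constraint. These limits
are ratios whose denominators are estimated slopes. Nonzero slopes are therefore
assumed to stay away from zero, and zero slopes need their own argument.

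This paper shortens the proof in two ways. First, we never form the ratios.
Write the selection constraints as $Y\le0$, with slope vector $\hat\gamma$. The
pivot is a function of the studentized statistic $T$ and of the distances $U^-$
and $U^+$ that $Y$ can travel along $-\hat\gamma$ and $\hat\gamma$ before a
constraint fails. For $u^-,u^+\ge0$,
\begin{equation}\label{eq:key}
\{Y\le0,\ T\le t,\ U^-\ge u^-,\ U^+\ge u^+\}
=\{T\le t,\ Y+\max(u^+\hat\gamma,-u^-\hat\gamma)\le0\}.
\end{equation}
The right side is a rectangle for $(T,Y)$ whose corner is Lipschitz in
$\hat\gamma$. A central limit theorem (CLT) for rectangles thus controls the law
of $(T,U^-,U^+)$, whatever the slopes are. Second, we stack the three statistics
and expand them by one exact identity. A single matrix bound, obtained from
Hoeffding's inequality, then handles the statistics, the thresholds and the
covariance matrix. Beyond textbook facts, the only result we quote is Nazarov's
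inequality, which JT also use.

Several ingredients come from earlier work. The procedure, the assumptions and
the plan of linearizing and comparing with a Gaussian model are JT's. So are the
arguments that the constraints have nondegenerate variances and that short
truncation intervals are rare. \citet{TT17} already compare the law of the
statistic and its two truncation limits with a Gaussian counterpart by a
Lindeberg-type method. They take the covariance as known, and their bound
divides by the slopes. \citet{TRTW} use continuous mapping in fixed dimension;
see also \citet{MXT}. Our Lemma~\ref{lem:rect} is a crude form of the CLT of
\citet{CCK}, stated for approximate means in \citet{CCKK}. We prove it directly,
by exponential smoothing in the manner of \citet{Chat}. Solving the active
equations with the signs held fixed is the witness construction of \citet{Wain}.
The distances $U^\pm$ are also studied by \citet{Ota}, who derives their limit
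law in Gaussian linear models. What we have not seen elsewhere is the use of
\eqref{eq:key} to transfer the pivot.

Section~\ref{sec:model} sets up the model, Section~\ref{sec:SI} states the
procedure and the results, and Section~\ref{sec:conc} concludes. All proofs are
in Appendix~\ref{app:proofs}.

\paragraph*{Notations and terminology}
Put $\ell\equiv\log2p$. The letters $c,C$ denote positive constants that do not
depend on $n$. Tuples are stacked into columns. Inequalities and maxima between
vectors, and the addition of a scalar to a vector, act coordinatewise. We write
$\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_\infty$ for the
largest absolute entry, and $\|D\|_\row$ for the largest Euclidean norm of a row
of $D$. Thus $\|Dz\|_\infty\le\|D\|_\row\|z\|_2$ and
$\|D_1D_2\|_\row\le\|D_1\|_\row\|D_2\|_2$. For vectors and matrices, a remainder
$\nl$ is always measured in $\|\cdot\|_\infty$. The sub-Gaussian norm is
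$\|X\|_{\psi_2}\equiv\sup_{q\ge1}q^{-1/2}(\E|X|^q)^{1/q}$ for scalars and
$\sup_{\|u\|_2=1}\|u'X\|_{\psi_2}$ for vectors. The standard normal CDF is
$\Phi$, and $F(\cdot\,;\mu,\sigma^2,a,b)$ is the CDF of $N(\mu,\sigma^2)$
truncated to $[a,b]$. Finally, wpa~1 means with probability approaching one.

\section{Model}\label{sec:model}

The data are a triangular array $(y_i,x_i,w_i)$, $i\le n$, of outcomes,
covariates $x_i\in\mathbb R^{d+p}$ and survey weights. Here $d\ge1$ is fixed and
$p=p_n\ge1$. Let $g(y,t)$ be the negative log-density of the GLM at linear index
$t$, and let dots denote derivatives in $t$.

\paragraph*{Selected model.}
The penalized estimator minimizes
\[
n^{-1}\sum_{i=1}^nw_i\,g\bigl(y_i,x_i'(\alpha,\beta)\bigr)+\lambda\|\beta\|_1
\qquad\text{over }(\alpha,\beta)\in\mathbb R^d\times\mathbb R^p,
\]
where $\lambda=C_\lambda\sqrt{\ell/n}$ for a fixed $C_\lambda>0$. As in JT, the
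minimizer is assumed to exist and be unique almost surely. The selected model
$\hat M$ consists of the first $d$ coordinates and the nonzero penalized ones.

Fix deterministic sequences of models $M\supseteq\{1,\dots,d\}$ with
$|M|\le m=m_n$ and of signs $s\in\{-1,1\}^{|M|-d}$. Let $\sel=\sel_{M,s}$ be the
event that $\hat M=M$ and the nonzero penalized coefficients have signs $s$. The
complement of $M$ is written $-M$.

\paragraph*{Target parameter.}
For $\theta=(\alpha,\beta_M)\in\mathbb R^{|M|}$, let
$\mathcal L(\theta)\equiv n^{-1}\sum_iw_ig(y_i,x_{iM}'\theta)$ and
\[
S(\theta)\equiv-n^{-1}\sum_{i=1}^nw_ix_i\,\dot g(y_i,x_{iM}'\theta),\qquad
\hat H(\theta)\equiv n^{-1}\sum_{i=1}^nw_ix_ix_i'\,\ddot g(y_i,x_{iM}'\theta).
\]
Subscripts denote blocks, with $\hat H_M\equiv\hat H_{M,M}$. The pseudo-true
value $\theta^*$ minimizes $\E\mathcal L$, so $\E S_M(\theta^*)=0$. Put
$H\equiv\E\hat H(\theta^*)$. The target is a scalar $\rho(\theta^*)$, such as a
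coefficient or an average marginal effect, and $\hat\rho$ is the sample version
of $\rho$.

\paragraph*{KKT conditions.}
Let $v\equiv(0_d,\lambda s)$. By convexity and uniqueness, $\sel$ occurs exactly
when some $\theta$ satisfies the Karush--Kuhn--Tucker (KKT) conditions
\begin{equation}\label{eq:KKT}
S_M(\theta)=v,\qquad\diag(s)\beta_M>0,\qquad\|S_{-M}(\theta)\|_\infty\le\lambda.
\end{equation}
That $\theta$ is then the active block $\hat\theta$ of the penalized estimator.

\section{Selective Inference}\label{sec:SI}

\subsection{Construction of selective confidence intervals}\label{sec:constr}

This subsection restates, in stacked notation, the interval that JT compute on
$\sel$ (their Section~3.1).

\paragraph*{One-step estimator.}
Define a map $\Psi$, its Jacobian $\hat K$ and the population Jacobian $K$ by
\[
\Psi(\theta)\equiv\begin{bmatrix}\hat\rho(\theta)\\ \theta\\ S_{-M}(\theta)\end{bmatrix},\qquad
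\hat K(\theta)\equiv\begin{bmatrix}\nabla\hat\rho(\theta)'\\ I_{|M|}\\ -\hat H_{-M,M}(\theta)\end{bmatrix},\qquad
K\equiv\begin{bmatrix}\nabla\rho(\theta^*)'\\ I_{|M|}\\ -H_{-M,M}\end{bmatrix}.
\]
Let $\hat B\equiv\hat K(\hat\theta)\hat H_M(\hat\theta)^{-1}$ and
$B\equiv KH_M^{-1}$. The vector
\[
Z\equiv n^{1/2}\{\Psi(\hat\theta)+\hat Bv\}
\]
stacks the scaled one-step estimators of $\rho(\theta^*)$ and $\theta^*$ and the
orthogonalized inactive score.

\paragraph*{Polyhedral constraints.}
Let $A$ be the matrix of the map
$(t,\alpha,\beta_M,z)\mapsto(-\diag(s)\beta_M,z,-z)$, where $t$ is scalar. Each
row of $A$ has one nonzero entry, equal to $\pm1$. With blocks of matching
sizes, put $\hat b\equiv n^{1/2}\{A\hat Bv+\lambda(0,\mathbf1,\mathbf1)\}$. Then
\begin{equation}\label{eq:Y}
Y\equiv AZ-\hat b
=n^{1/2}\bigl(-\diag(s)\hat\beta_M,\ S_{-M}(\hat\theta)-\lambda,\ -S_{-M}(\hat\theta)-\lambda\bigr).
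\end{equation}

\paragraph*{Covariance matrix.}
Let $\xi_i$ be $-w_ix_i\dot g(y_i,x_{iM}'\theta^*)$ minus its mean. Let $\tau_i$
be the influence term of $\hat\rho$ in Assumption~\ref{A:reg}(e) below, which is
zero for a coefficient. Put
\[
\omega_i\equiv(\xi_{i,M},\xi_{i,-M},\tau_i),\qquad
\Omega\equiv n^{-1}\sum_{i=1}^n\Var(\omega_i),
\]
and let $\hat\Omega$ be a positive semidefinite estimator of $\Omega$. Let $J$
be the matrix of the map $(z,\tau)\mapsto(\tau,0_{|M|},z)$. Define
\[
\hat Q\equiv[\hat B,\,J],\qquad Q\equiv[B,\,J],\qquad
\hat\Sigma\equiv\hat Q\hat\Omega\hat Q',\qquad\Sigma\equiv Q\Omega Q',
\]
and write $\hat\sigma^2\equiv\hat\Sigma_{11}$ and $\sigma^2\equiv\Sigma_{11}$.

\paragraph*{Selective confidence interval.}
Let $e_1$ be the first unit vector. The truncation limits
$\mathcal V^-\le\mathcal V^+$ are the possibly infinite endpoints of
\begin{equation}\label{eq:V}
\bigl\{t\in\mathbb R:\ A\bigl(Z+(t-Z_1)\hat\Sigma e_1/\hat\sigma^2\bigr)\le\hat b\bigr\}.
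\end{equation}
For $\zeta\in(0,1)$, the interval is
\begin{equation}\label{eq:CI}
\mathrm{CI}\equiv\bigl\{\varrho\in\mathbb R:\ \zeta/2\le
F(Z_1;n^{1/2}\varrho,\hat\sigma^2,\mathcal V^-,\mathcal V^+)\le1-\zeta/2\bigr\}.
\end{equation}
If $Y<0$ and $\hat\sigma>0$, then $\mathcal V^-<Z_1<\mathcal V^+$. In that case
$F$ decreases continuously and strictly from $1$ to $0$ in $\varrho$, the
truncated normal family having a monotone likelihood ratio. The endpoints of CI
are then the solutions of $F=1-\zeta/2$ and $F=\zeta/2$, which is how JT define
them. The proof shows that this case occurs wpa~1 given $\sel$.

\subsection{Asymptotic validity}

The results use Assumptions~\ref{A:reg}--\ref{A:sel}, listed after them.

\begin{proposition}[Asymptotic validity of SI]\label{prop:main}
Let Assumptions~\ref{A:reg}--\ref{A:sel} hold, and suppose that
\begin{equation}\label{eq:rates}
m^3\ell^3/n\to0\qquad\text{and}\qquad\ell^{12}/n\to0.
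\end{equation}
Then $P[\rho(\theta^*)\in\mathrm{CI}\mid\sel]\to1-\zeta$ for every
$\zeta\in(0,1)$.
\end{proposition}

\begin{corollary}[Model-conditional validity]\label{cor:model}
Let Assumptions~\ref{A:reg}--\ref{A:cov} and \eqref{eq:rates} hold. If $|M|$ is
bounded and $\liminf_nP[\hat M=M]>0$, then the interval computed at the selected
signs satisfies $P[\rho(\theta^*)\in\mathrm{CI}\mid\hat M=M]\to1-\zeta$.
\end{corollary}

\begin{assumption}[Sampling and model regularity]\label{A:reg}\leavevmode
\begin{enumerate}[label={\rm(\alph*)}]
\item The observations are independent, $\|x_i\|_{\psi_2}\le C$, and almost
surely $\|x_i\|_\infty\le C$ and $0<w_i\le C$.
\item Each $g(y,\cdot)$ is convex and twice continuously differentiable, with
$|\dot g(y,x_{iM}'\theta^*)|\le C$. On $\{t:|t-x_{iM}'\theta^*|\le c\}$, the
function $\ddot g(y,\cdot)$ is bounded by $C$ and is $C$-Lipschitz.
\item $\theta^*$ is the unique, interior minimizer of $\E\mathcal L$.
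\item $\lambda_{\min}(H_M)\ge c_H>0$, $\|H\|_2\le C$, and
$\lambda_{\min}\bigl(n^{-1}\sum_i\Var(\xi_i)\bigr)\ge c$.
\item $\sigma^2\ge c$, $\|\nabla\rho(\theta^*)\|_2\le C$, and
$\|\nabla\hat\rho(\theta^*)-\nabla\rho(\theta^*)\|_2=O_p(\sqrt{m/n})$. On a ball
of fixed radius about $\theta^*$, $\nabla\hat\rho$ is Lipschitz with constant
$O_p(1)$. Moreover,
\[
n^{1/2}\{\hat\rho(\theta^*)-\rho(\theta^*)\}=n^{-1/2}\sum_{i=1}^n\tau_i+\nl,
\]
where $\E\tau_i=0$, $\|\tau_i\|_{\psi_2}\le C$, and the vectors $\omega_i$ are
independent.
\end{enumerate}
\end{assumption}

\begin{assumption}[Covariance estimation]\label{A:cov}
$\sup|u'(\hat\Omega-\Omega)\tilde u|=\nl$, where the supremum is over unit
vectors $u,\tilde u$ with at most $m+1$ nonzero entries each.
\end{assumption}

\begin{assumption}[Selection probability]\label{A:sel}
$\liminf_nP[\sel]>0$.
\end{assumption}

These statements contain JT's Proposition~3.2 and Corollary~3.3.
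Assumption~\ref{A:reg} is their Assumption~1 with unused clauses removed.
(Independence of the $\omega_i$ spells out that $\tau_i$ is the contribution of
observation $i$, as their coupling also requires.) Assumption~\ref{A:cov}
follows from their condition $\|\hat\Omega-\Omega\|_2=\nl$.
Assumption~\ref{A:sel} is their Assumption~3(b). Their rate conditions are
\[
p^2\ell^6/n\to0,\qquad m\ell\sqrt{p/n}\to0,\qquad m^3\ell^3/n\to0,
\]
and these imply \eqref{eq:rates} because $\ell^3\le Cp$. We do not use their
Assumption~3(a), which bounds the nonzero entries of $A\Sigma e_1/\sigma^2$ away
from zero.

\subsection{Auxiliary results}

Neither of the following lemmas involves the GLM.

\begin{lemma}[Rectangles]\label{lem:rect}
Let $W=n^{-1/2}\sum_{i=1}^n\eta_i$, where the $\eta_i$ are independent centered
vectors of dimension $k\le3p$. Assume $\|\eta_{ij}\|_{\psi_2}\le C$ and
$\Var(W_j)\ge c$ for all $i,j$, and let $G\sim N(0,\Var(W))$. If
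$\ell^{12}/n\to0$ and $\hat W=W+\nl$, then
\[
\sup_{z\in\mathbb R^k}\bigl|P[\hat W\le z]-P[G\le z]\bigr|\to0.
\]
\end{lemma}

By taking limits in $z$, the conclusion also covers infinite coordinates and
strict inequalities.

Now consider any scalar $T$ and vectors $Y\le0$ and $\hat\gamma$. The set
$\{u\in\mathbb R:Y+u\hat\gamma\le0\}$ is a closed interval containing $0$. Call
its endpoints $-U^-$ and $U^+$, with $U^\pm\in[0,\infty]$, and put
\begin{equation}\label{eq:Pi}
\Pi\equiv\frac{\Phi(T)-\Phi(T-U^-)}{\Phi(T+U^+)-\Phi(T-U^-)}.
\end{equation}
Set $\Pi=0$ wherever this is undefined.

\begin{lemma}[Pivot]\label{lem:pivot}
Under the conditions of Lemma~\ref{lem:rect}, write $(T,Y)=\hat W+(0,a)$ and
$(T_0,Y_0)=G+(0,a)$, where $T,T_0$ are scalars and $a=a_n$ is deterministic.
Suppose that $\Var(T_0)=1$ and $\hat\gamma=\gamma+\nl$, where
$\gamma\equiv\Cov(Y_0,T_0)$. Let $\sel$ be events with $\liminf_nP[\sel]>0$ such
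that $\{Y<0\}\subseteq\sel\subseteq\{Y\le0\}$ outside an event of vanishing
probability. Then, conditional on $\sel$, $Y<0$ wpa~1 and $\Pi$ converges in
distribution to $U(0,1)$.
\end{lemma}

\section{Conclusion}\label{sec:conc}

However many constraints define the selection event, the truncated Gaussian
pivot depends on three scalars whose law is determined by rectangle
probabilities. This reduces JT's theorem to one linear expansion and an
elementary CLT. The slope condition disappears, and $p$ enters the rate
conditions only through $\log2p$. Like the original, the result takes a
consistent covariance estimator as given, and it requires a deterministic
penalty and a selection probability bounded away from zero.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:rect}}

Fix $\varepsilon>0$, and put $\delta\equiv\varepsilon\ell^{-1/2}$ and
$\kappa\equiv\log(6p)/\delta$. Take a smooth $\psi:\mathbb R\to[0,1]$ that
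equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Since $k\le3p$, the
function
\[
f_z(x)\equiv\psi\Bigl(\sum_{j=1}^ke^{\kappa(x_j-z_j)}\Bigr)
\qquad\text{satisfies}\qquad
1(x\le z-\delta)\le f_z(x)\le1(x\le z+\delta).
\]
The $q$-th derivative of the inner sum in a direction $h$ is bounded by
$(\kappa\|h\|_\infty)^q$ times that sum. The derivatives of $\psi$ vanish when
the sum exceeds $2$. Hence the third derivative of $f_z$ in direction $h$ is
bounded by $C\kappa^3\|h\|_\infty^3$.

Replace the $\eta_i$, one at a time, by independent vectors
$\tilde\eta_i\sim N(0,\Var(\eta_i))$. In each replacement the Taylor terms of
order at most two have equal expectations. Therefore, uniformly in $z$,
\[
|\E f_z(W)-\E f_z(G)|
\le\frac{C\kappa^3}{n^{3/2}}\sum_{i=1}^n
\E\bigl[\|\eta_i\|_\infty^3+\|\tilde\eta_i\|_\infty^3\bigr]
\le\frac{C\ell^6}{\varepsilon^3n^{1/2}}\to0.
\]
Here we used
$\E\|\eta_i\|_\infty^3\le(\sum_j\E|\eta_{ij}|^q)^{3/q}\le C\ell^{3/2}$ with
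$q=5\ell$, and the same bound for $\tilde\eta_i$. Since
$\|\hat W-W\|_\infty\le\delta$ wpa~1, applying this to $f_{z\pm2\delta}$ gives,
uniformly in $z$,
\[
P[G\le z-3\delta]-o(1)\le P[\hat W\le z]\le P[G\le z+3\delta]+o(1).
\]
By Theorem~\ref{thm:naz}, both Gaussian probabilities are within $C\varepsilon$
of $P[G\le z]$. Let $\varepsilon\downarrow0$.\hfill$\square$

\subsection{Proof of Lemma~\ref{lem:pivot}}

Let $\sel_0\equiv\{Y_0\le0\}$, and define $U_0^\pm$ and $\Pi_0$ from
$(T_0,Y_0,\gamma)$. By Lemma~\ref{lem:rect}, both $P[Y<0]$ and $P[Y\le0]$ equal
$P[\sel_0]+o(1)$. This proves the first claim. It also lets us take
$\sel=\{Y\le0\}$, and it shows that $P[\sel_0]\ge c$ for large $n$.

\paragraph*{Step 1: Gaussian pivot.}
We recall the argument of \citet{Lee}. The vector $R\equiv Y_0-\gamma T_0$ is
independent of $T_0\sim N(0,1)$. The event $\sel_0$ says that $T_0$ lies in the
interval $\{t:R+t\gamma\le0\}$, whose endpoints are then $T_0\pm U_0^\pm$. Given
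$R$ and $\sel_0$, $T_0$ is thus a standard normal variable truncated to that
interval, and $\Pi_0$ is its probability integral transform. Hence $\Pi_0$ is
uniform given $\sel_0$. The normal density is below one, so conditioning on $R$
also gives
\begin{equation}\label{eq:short}
P[U_0^-+U_0^+<\varepsilon\mid\sel_0]\le\varepsilon/P[\sel_0]\le C\varepsilon.
\end{equation}

\paragraph*{Step 2: Rectangles.}
Fix $t\in\mathbb R$ and $u^\pm\in[0,\infty)$. The convex set
$\{u:Y+u\hat\gamma\le0\}$ contains $[-u^-,u^+]$ exactly when it contains both
endpoints. This proves \eqref{eq:key}, and the same identity holds for the
Gaussian variables. Also,
\[
\max(u^+\hat\gamma,-u^-\hat\gamma)=\max(u^+\gamma,-u^-\gamma)+\nl.
\]
Absorb this remainder into $\hat W$, apply Lemma~\ref{lem:rect} to the right
side of \eqref{eq:key}, and divide by the selection probabilities. We obtain
\[
P[T\le t,\,U^-\ge u^-,\,U^+\ge u^+\mid\sel]
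-P[T_0\le t,\,U_0^-\ge u^-,\,U_0^+\ge u^+\mid\sel_0]\to0.
\]
So the conditional distribution functions of
\[
D\equiv(T,e^{-U^-},e^{-U^+})\qquad\text{and}\qquad
D_0\equiv(T_0,e^{-U_0^-},e^{-U_0^+})
\]
differ by $o(1)$ at every point of $\mathbb R^3$ whose last two coordinates are
nonzero.

\paragraph*{Step 3: Continuous mapping.}
The laws of $D_0$ given $\sel_0$ are tight on $\mathbb R\times[0,1]^2$, because
$T_0\sim N(0,1)$ and $P[\sel_0]\ge c$. Every subsequence therefore has a further
subsequence along which they converge to some law $\nu$. By Step~2, the laws of
$D$ given $\sel$ converge to the same $\nu$. Formula \eqref{eq:Pi} is continuous
in $D$ except where $U^-=U^+=0$, and that set is $\nu$-null by \eqref{eq:short}
and the portmanteau theorem. By the continuous mapping theorem, $\Pi$ given
$\sel$ and $\Pi_0$ given $\sel_0$ have the same limit along this subsequence. By
Step~1 the limit is $U(0,1)$, so the whole sequence converges to
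it.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:main}}

We verify the hypotheses of Lemma~\ref{lem:pivot}. The first condition in
\eqref{eq:rates} gives
\begin{equation}\label{eq:small}
m\lambda=o(\ell^{-1/2}),\qquad
n^{1/2}\cdot m\lambda\cdot\sqrt m\,\lambda=o(\ell^{-1/2}).
\end{equation}
Assumption~\ref{A:reg} gives $\|B\|_\row\le\|Q\|_\row\le C$ and
$\|\omega_i\|_{\psi_2}\le C$, and hence $\|\Omega\|_2\le C$.

\paragraph*{Step 1: Matrix bound.}
Let $\Gamma\equiv n^{-1}\sum_ix_{iM}x_{iM}'$. The $O(p^2)$ entries of
$S_M(\theta^*)$, $\hat H(\theta^*)-H$ and $\Gamma-\E\Gamma$ are centered
averages of independent bounded variables. By Hoeffding's inequality and a union
bound, their largest absolute value is $O_p(\lambda)$. In particular
$\|\Gamma\|_2\le\|\E\Gamma\|_2+O_p(m\lambda)=O_p(1)$. Let $\mathcal N$ be the
closed ball about $\theta^*$ of radius
\[
r\equiv\lambda+2\|S_M(\theta^*)-v\|_2/c_H=O_p(\sqrt m\,\lambda).
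\]
On $\mathcal N$ we have $\max_i|x_{iM}'(\theta-\theta^*)|\le C\sqrt m\,r=o_p(1)$,
so wpa~1 the Lipschitz conditions of Assumption~\ref{A:reg} apply there. For
$\theta\in\mathcal N$, any row $j$ and any unit vector $u$, the Cauchy--Schwarz
inequality then gives
\[
\bigl|[\hat H(\theta)-\hat H(\theta^*)]_{j,M}\,u\bigr|
\le\frac Cn\sum_{i=1}^n|x_{iM}'(\theta-\theta^*)|\,|x_{iM}'u|\le Cr\|\Gamma\|_2.
\]
Thus the rows $[\hat H(\theta)-H]_{j,M}$ have norm $O_p(\sqrt m\,\lambda)$,
uniformly in $j$ and $\theta\in\mathcal N$. So does
$\nabla\hat\rho(\theta)-\nabla\rho(\theta^*)$, by Assumption~\ref{A:reg}(e).
Since $H_M$ has at most $m$ rows,
\begin{equation}\label{eq:unif}
\sup_{\theta\in\mathcal N}
\bigl\{\|\hat K(\theta)-K\|_\row+\|\hat H_M(\theta)-H_M\|_2\bigr\}=O_p(m\lambda).
\end{equation}
In particular, wpa~1, $\lambda_{\min}(\hat H_M(\theta))\ge c_H/2$ throughout
$\mathcal N$. We work on this event from now on.

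\paragraph*{Step 2: Selection event.}
The convex function $\mathcal L(\theta)+v'\theta$ has gradient $v-S_M(\theta)$
and Hessian $\hat H_M(\theta)$. On the boundary of $\mathcal N$,
\[
(\theta-\theta^*)'\{v-S_M(\theta)\}\ge c_Hr^2/2-r\|S_M(\theta^*)-v\|_2>0.
\]
Its minimizer over $\mathcal N$ is therefore interior and solves
$S_M(\theta)=v$. There is no other solution in $\mathbb R^{|M|}$, because the
function is convex, and strictly so on $\mathcal N$. On $\sel$ this solution is
$\hat\theta$. Off $\sel$ we use it as the definition of $\hat\theta$ in
Section~\ref{sec:constr}, leaving $\hat\Omega$ unchanged. This does not affect
coverage given $\sel$. Comparing \eqref{eq:KKT} with \eqref{eq:Y} now yields
\begin{equation}\label{eq:sandwich}
\{Y<0\}\subseteq\sel\subseteq\{Y\le0\}.
\end{equation}

\paragraph*{Step 3: Linear representation.}
Let $\bar K$ and $\bar H$ be the averages of $\hat K$ and $\hat H_M$ over the
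segment from $\theta^*$ to $\hat\theta$, and put $\bar B\equiv\bar K\bar H^{-1}$.
Integrating along the segment gives $S_M(\theta^*)-v=\bar H(\hat\theta-\theta^*)$
and $\Psi(\hat\theta)-\Psi(\theta^*)=\bar K(\hat\theta-\theta^*)$. Hence,
exactly,
\begin{equation}\label{eq:exact}
n^{-1/2}Z=\Psi(\theta^*)+\bar B\{S_M(\theta^*)-v\}+\hat Bv.
\end{equation}
We have $\bar B-B=\{\bar K-K+B(H_M-\bar H)\}\bar H^{-1}$, and likewise for
$\hat B$. So \eqref{eq:unif} gives
\begin{equation}\label{eq:B}
\|\bar B-B\|_\row+\|\hat B-B\|_\row=O_p(m\lambda).
\end{equation}
The vectors $S_M(\theta^*)$ and $v$ have norm $O_p(\sqrt m\,\lambda)$. By
\eqref{eq:small}, replacing $\bar B$ and $\hat B$ by $B$ changes $Z$ and
$\hat b$ by $\nl$. The terms in $v$ then cancel in \eqref{eq:exact}, and
Assumption~\ref{A:reg}(e) gives
\begin{equation}\label{eq:lin}
Z=\mu+n^{-1/2}\sum_{i=1}^nQ\omega_i+\nl,\qquad\hat b=b+\nl.
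\end{equation}
Here $\mu\equiv n^{1/2}(\rho(\theta^*),\theta^*,\E S_{-M}(\theta^*))$ and
$b\equiv n^{1/2}\{ABv+\lambda(0,\mathbf1,\mathbf1)\}$ are deterministic. Each
row of $\hat Q$ has at most $m+1$ nonzero entries, and $\|\hat Q-Q\|_\row=\nl$
by \eqref{eq:B}. With Assumption~\ref{A:cov}, this gives
\begin{equation}\label{eq:Sigma}
\hat\Sigma-\Sigma
=\hat Q(\hat\Omega-\Omega)\hat Q'+(\hat Q-Q)\Omega\hat Q'+Q\Omega(\hat Q-Q)'=\nl.
\end{equation}

\paragraph*{Step 4: Coverage.}
Take $Y$ from \eqref{eq:Y}, and set
\[
T\equiv\frac{Z_1-\mu_1}{\hat\sigma},\qquad
\hat\gamma\equiv\frac{A\hat\Sigma e_1}{\hat\sigma},\qquad
\eta_i\equiv\Bigl(\frac{e_1'Q\omega_i}{\sigma},\ AQ\omega_i\Bigr),\qquad
a\equiv A\mu-b.
\]
The coordinates of $\eta_i$ are uniformly sub-Gaussian, and
$W\equiv n^{-1/2}\sum_i\eta_i$ has $\Var(W_1)=1$. Each row of $AQ$ gives zero
weight to $\tau_i$. It either contains an entry $\pm1$ or is, up to sign, a row
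of $H_M^{-1}$ padded with zeros, so its norm is at least $\min(1,1/\|H\|_2)$.
Assumption~\ref{A:reg}(d) therefore gives $\Var(W_j)\ge c$ for every $j$.

Since $\sigma^2\ge c$, $\|\Sigma\|_\infty\le C$ and $W_1=O_p(1)$, equations
\eqref{eq:lin} and \eqref{eq:Sigma} imply
\[
(T,Y)=W+(0,a)+\nl,\qquad\hat\gamma=A\Sigma e_1/\sigma+\nl.
\]
The vector $A\Sigma e_1/\sigma$ is the covariance of the remaining coordinates
of $W$ with $W_1$. With \eqref{eq:sandwich} and Assumption~\ref{A:sel}, all
hypotheses of Lemma~\ref{lem:pivot} hold.

Finally, the inequality in \eqref{eq:V} reads
$Y+\hat\gamma(t-Z_1)/\hat\sigma\le0$, so $\mathcal V^\pm=Z_1\pm\hat\sigma U^\pm$.
The value of $F$ in \eqref{eq:CI} at $\varrho=\rho(\theta^*)$ is thus $\Pi$, and
\[
P[\rho(\theta^*)\in\mathrm{CI}\mid\sel]
=P[\zeta/2\le\Pi\le1-\zeta/2\mid\sel]+o(1)\to1-\zeta.\tag*{$\square$}
\]

\subsection{Proof of Corollary~\ref{cor:model}}

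Let $\Delta_n(s)\equiv P[\rho(\theta^*)\in\mathrm{CI},\,\sel_{M,s}]
-(1-\zeta)P[\sel_{M,s}]$, and let $s_n$ maximize $|\Delta_n(s)|$. Suppose
$|\Delta_n(s_n)|\ge\varepsilon>0$ along a subsequence. Then
$P[\sel_{M,s_n}]\ge\varepsilon$ there, and Proposition~\ref{prop:main}, applied
along that subsequence, gives $\Delta_n(s_n)\to0$, a contradiction. Hence
$\max_s|\Delta_n(s)|\to0$. Sum over the boundedly many sign vectors and divide
by $P[\hat M=M]$.\hfill$\square$

\section{Supplementary result}

The following inequality is due to \citet{Naz}. It is Lemma~A.1 of \citet{CCK},
and it appears with this constant as Theorem~1 of \citet{CCKnaz}.

\begin{theorem}[Nazarov's inequality]\label{thm:naz}
Let $G$ be a centered Gaussian vector in $\mathbb R^k$, possibly singular, with
$\Var(G_j)\ge\underline\sigma^2>0$ for all $j$. For all $z\in\mathbb R^k$ and
$\delta>0$,
\[
P[G\le z+\delta]-P[G\le z]\le
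\frac{\delta}{\underline\sigma}\bigl(\sqrt{2\log k}+2\bigr).
\]
\end{theorem}

\end{document}
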